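# Adaptive quantum tomography at the accuracy limit for high-dimensional quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gill-Massar bound limits the mean infidelity with which a $d$-dimensional state can be estimated from measurements on individual copies. For $d>2$ it is in general unattainable, and the best known guarantee for arbitrary states exceeds it by a factor that tends to 2. We construct an adaptive method, based only on orthonormal bases, that lowers this factor to $\beta_d=4/3-(d-2)/[3(d+1)^2]$ for every state, in the limit of large ensembles. We prove that no separable measurement can improve on $\beta_d$ by more than $5d^{-4/3}$, so the optimal factor tends to exactly $4/3$. For qutrits the optimal factor is $(9+4\sqrt5)/16$. We also determine the optimal accuracy at each full-rank state, up to a relative error $O(1/d)$, and show that orthonormal bases attain it as $d$ grows.

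*Introduction.—* Qudits carry more information than qubits, but they are far more costly to characterize. When copies are measured one at a time, the ensemble needed to reach a given infidelity grows as $d^3$ [1–3]. The constant in front of this law fixes the duration of an experiment, and its optimal value has not been known.

Gill and Massar [1] gave a lower bound on this constant, which adaptive measurements attain for qubits [1,4]. Li *et al.* [5] pointed out that, among full-rank states with $d>2$, only the maximally mixed state allows equality, and they raised the problem of finding the best measurements for the others (see also [6]). The closest earlier work is the high-accuracy quantum tomography (HAQT) of Pereira *et al.* [7], which stays within a factor $\alpha_d$ of the bound, with $\alpha_d\to2$. Approximate saturation was also studied by Zhu [8]. Sharper results concern pure states [5,9,10] or spin-factor models [11], or compute the optimum for a given model by conic programming or numerical search [12,13]. We know of no guarantee better than $\alpha_d$ for arbitrary states.

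Here we replace 2 by $4/3$, still with two stages of projective measurements and no ancilla. We show that both this constant and its $1/d$ correction are optimal among all separable measurements. We then obtain the optimal accuracy as a function of the spectrum.

*Tomography with block Fourier bases.—* We compare a state $\rho$ with an estimate $\tilde\rho$ through the infidelity
$$I(\rho,\tilde\rho)=1-\Big(\mathrm{Tr}\sqrt{\sqrt\rho\,\tilde\rho\sqrt\rho}\Big)^2,$$
and write $\bar I(\rho)$ for its mean when $N$ copies are measured. Outcome sets are taken to be finite.

Let $\rho=\sum_{j=1}^d\lambda_j|j\rangle\langle j|$ have full rank. Let $\{E_\xi\}$ be a positive operator-valued measure (POVM), with probabilities $p_\xi=\mathrm{Tr}\,\rho E_\xi$. The classical and quantum Fisher information matrices (CFIM and QFIM) are the quadratic forms
$$\mathcal I(X)=\sum_\xi\frac{(\mathrm{Tr}\,XE_\xi)^2}{p_\xi},\qquad \mathcal J(X)=\sum_{j,k}\frac{2|X_{jk}|^2}{\lambda_j+\lambda_k}\tag{1}$$
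on traceless Hermitian matrices $X$. To second order, $I(\rho,\rho+X)=\mathcal J(X)/4$ [14]. We call $c=\mathrm{Tr}(\mathcal J\mathcal I^{-1})$ the *cost* of the measurement, with $c=\infty$ if $\mathcal I$ is singular. Let $C(\rho)$ be its infimum over all POVMs, and $C_P(\rho)$ its infimum over random choices of an orthonormal basis, the choice being recorded.

Two facts connect the cost with the mean infidelity. They follow the approach of Ref. [1] and are proved in Secs. A and B of the Supplemental Material.

**(A)** Suppose that every full-rank state is assigned a measurement of cost at most $c$. A two-stage method using these measurements then achieves $\limsup_N4N\bar I(\rho)\le c$ for every $\rho$, of any rank. This holds uniformly over states whose nonzero eigenvalues exceed a fixed positive number. With nearly optimal assignments, the method achieves $C(\rho)$, or $C_P(\rho)$, at each full-rank $\rho$.

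**(B)** Any method based on separable measurements, which include all adaptive single-copy measurements, obeys $\liminf_N\sup_{\sigma\in U}4N\bar I(\sigma)\ge C(\rho)$ in every neighborhood $U$ of a full-rank $\rho$.

The Gill-Massar bound reads
$$C(\rho)\ge C_{GM}=(d^2-1)(d+1),\qquad \bar I^{(opt)}=C_{GM}/4N.$$
By (A) and (B), the smallest multiple of $\bar I^{(opt)}$ that can be guaranteed in the sense of (A) is
$$\gamma_d=\sup_\rho C(\rho)/C_{GM}.$$
The result of Ref. [7] is $\gamma_d\le\alpha_d$, with $\alpha_d=(2d-1)/(d+1)$ for even $d$ and $\alpha_d=2d/(d+1)$ for odd $d$. We will prove that, for all $d\ge2$,
$$\boxed{\;\beta_d-5d^{-4/3}\le\gamma_d\le\beta_d,\qquad\beta_d=\frac43-\frac{d-2}{3(d+1)^2},\;}\tag{2}$$
where the upper bound is achieved with orthonormal bases.

We first define the bases. They are built from a full-rank state $\rho$, which in the adaptive method is the preliminary estimate. Partition $\{1,\dots,d\}$ into blocks, and associate with each block $B=\{j_1,\dots,j_n\}$ the vectors
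$$|B,a\rangle=\frac1{\sqrt n}\sum_{l=1}^n e^{2\pi i al/n}z_{j_l}|j_l\rangle,\qquad a=1,\dots,n.\tag{3}$$
The phases $z_j$ are independent and uniform in $\{\pm1,\pm i\}$. The vectors of all blocks form an orthonormal basis. HAQT uses blocks of size at most two, while the single block and the partition into singletons appear in the weighted 2-designs of Roy and Scott [15].

For each copy we draw new phases and a new partition. Start with $A=\{1,\dots,d\}$ and repeat the following steps until $A$ is empty.

1. Choose $i$ uniformly in $\{0,\dots,|A|-1\}$.
2. Draw $i$ indices from $A$ without replacement, each time with probabilities proportional to the eigenvalues $\lambda_j$.
3. The indices that were not drawn form a block. The drawn indices form the new set $A$.

Every repetition uses fresh randomness. Step 2 is size-biased sampling [16], and the block sizes are distributed as the cycle lengths of a uniform random permutation.

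To evaluate the accuracy we need the CFIM. Consider any rank-one POVM $\{|\psi_\xi\rangle\langle\psi_\xi|\}$ and *twirl* it, that is, multiply the components $\psi_{\xi j}$ by the random phases $z_j$. Define
$$G_{jk}=\sum_\xi\frac{|\psi_{\xi j}|^2|\psi_{\xi k}|^2}{p_\xi},\qquad\text{so that}\qquad\sum_kG_{jk}\lambda_k=1.\tag{4}$$
The random variables $1$ and $\bar z_jz_k$, $j\ne k$, are orthonormal. Hence the twirled measurement has
$$\mathcal I(X)=\sum_{j\ne k}G_{jk}|X_{jk}|^2+\sum_{j,k}G_{jk}X_{jj}X_{kk}.$$
Relative to the QFIM, the two parts are described by
$$e_{jk}=\tfrac12(\lambda_j+\lambda_k)G_{jk},\qquad S_{jk}=\sqrt{\lambda_j\lambda_k}\,G_{jk}.$$
The matrix $S$ is positive semidefinite and similar to the stochastic matrix $(G_{jk}\lambda_k)$. Its largest eigenvalue is therefore 1, with eigenvector $(\sqrt{\lambda_j})$. In the coordinates $X_{jj}/\sqrt{\lambda_j}$, the condition $\mathrm{Tr}X=0$ removes exactly this direction. Thus
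$$c=\sum_{j\ne k}\frac1{e_{jk}}+\mathrm{Tr}\,S^{-1}-1.\tag{5}$$

For the bases (3), a block $B$ contributes $1/\lambda(B)$ to $G_{jk}$ when $j,k\in B$, where $\lambda(B)=\sum_{j\in B}\lambda_j$. Our sampling rule makes the average of this quantity explicit. Fix $j,k\in A$, possibly equal. Imagine drawing all of $A$ as in step 2, and let $B_i$ be the set left after $i$ draws. The conditional probability that draw $i+1$ is the first to hit $\{j,k\}$ is $\mathbf 1[j,k\in B_i]\,\lambda(\{j,k\})/\lambda(B_i)$. Exactly one draw is the first, so
$$\mathbb E\sum_{i=0}^{|A|-1}\frac{\mathbf 1[j,k\in B_i]}{\lambda(B_i)}=\frac1{\lambda(\{j,k\})}.$$
Averaging over $i$ and summing over the sets $A$ visited by the procedure gives
$$G_{jk}=\frac{1+\delta_{jk}}{\lambda_j+\lambda_k}\,q_{jk},\qquad q_{jk}=\mathbb E\sum_A\frac{\mathbf 1[j,k\in A]}{|A|}.\tag{6}$$

In particular, $e_{jk}=q_{jk}/2$ for $j\ne k$. Both $q$ and the Cauchy matrix $\big(\sqrt{\lambda_j\lambda_k}/(\lambda_j+\lambda_k)\big)$ are positive semidefinite, and so is their entrywise product. Equation (6) then gives $S\ge\frac12\mathrm{diag}(q_{jj})$. By Weyl's monotonicity theorem, the $k$th largest eigenvalue of $S$ is at least half the $k$th largest $q_{jj}$. We use this for $k\ge2$, since the largest eigenvalue cancels the $-1$ in Eq. (5). The result is
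$$c\le4\sum_{j<k}\frac1{q_{jk}}+2\max_l\sum_{j\ne l}\frac1{q_{jj}}.\tag{7}$$

It remains to eliminate the spectrum from Eq. (7). For $m<d$, the first value of $|A|$ not exceeding $m$ is uniform in $\{0,\dots,m\}$. The size $m$ is therefore visited with probability $1/(m+1)$. Let $A_m$ be distributed as the set of size $m$, conditioned on this size being visited. Then
$$q_{jk}=\sum_{m=1}^dw_m\Pr(j,k\in A_m),$$
with $w_m=1/[m(m+1)]$ for $m<d$ and $w_d=1/d$.

The set $A_m$ contains $\binom m2$ pairs. Hence any $t$ of the numbers $q_{jk}$, $j<k$, add up to at most $\sum_mw_m\min\{t,\binom m2\}$, with equality when all pairs are taken. For the deterministic sets $A_m=\{1,\dots,m\}$, the $t$ largest entries attain this bound for every $t$. These sets give
$$q^*_{jk}=\sum_{m\ge\max(j,k)}w_m=\frac1{\max(j,k)}.$$
Therefore $(q_{jk})_{j<k}$ is majorized by $(q^*_{jk})_{j<k}$. The same argument, with $m$ in place of $\binom m2$, shows that $(q_{jj})$ is majorized by $(q^*_{jj})$.

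Each term of Eq. (7) is a symmetric convex function of one of these vectors, and such functions are monotone under majorization [17]. We may thus replace $q$ by $q^*$:
$$C_P(\rho)\le c\le\sum_{k=2}^d\big[4k(k-1)+2k\big]=\frac{(d-1)(4d^2+7d+6)}3=\beta_d\,C_{GM}.\tag{8}$$
Together with (A), this proves that our method satisfies
$$\bar I(\rho)\le[\beta_d+o(1)]\,\bar I^{(opt)}\qquad(N\to\infty)\tag{9}$$
for every state. For all $d\ge3$ we have $\beta_d<4/3<7/5\le\alpha_d$. For $d=2$ the known methods are already optimal.

*Optimality.—* We now bound the cost of an arbitrary POVM from below. Refining it to rank one cannot decrease $\mathcal I$. Twirling averages $\mathcal I$ over transformations that preserve $\mathcal J$, and the cost is convex in $\mathcal I$. Neither step increases the cost, so we may assume Eqs. (4) and (5).

Divide the indices into consecutive groups of sizes $n_1,n_2,\dots$. Take the eigenvalues equal within each group, and let them drop by a factor $\epsilon$ from one group to the next. Consider a group of size $n$ preceded by $x$ indices, and put $g=n^{-1}\sum_{j,k}S_{jk}$, with $j,k$ in the group.

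In any orthonormal basis, $\mathrm{Tr}\,S^{-1}\ge\sum_v1/\langle v|S|v\rangle$. We choose a basis that contains, for each group, the uniform vector on the group and $n-1$ other vectors supported on it. The group then contributes three kinds of terms to Eq. (5).

- The uniform vector contributes $1/g$.
- Inside the group, $e_{jk}=S_{jk}$. These $n(n-1)$ off-diagonal numbers and the $n-1$ remaining values $\langle v|S|v\rangle$ add up to $(n-1)g$. By the Cauchy-Schwarz inequality, their reciprocals add up to at least $(n-1)(n+1)^2/g$.
- For $k$ in the group and $j$ preceding it, $e_{jk}=e_{kj}\le\frac12(1+\epsilon)G_{kj}\lambda_j$. By Eq. (4), these $2xn$ numbers add up to at most $(1+\epsilon)n(1-g)$. Their reciprocals add up to at least $4x^2n/[(1+\epsilon)(1-g)]$.

For the first group the last term is absent, and $g\le1$. In every case the total is at least
$$\frac n{1+\epsilon}\left[\frac{n^2+n-1}g+\frac{4x^2}{1-g}\right]\ge\frac n{1+\epsilon}\Big(2x+\sqrt{n^2+n-1}\Big)^2.$$
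Letting $\epsilon\to0$, we obtain for every choice of group sizes
$$\gamma_d\,C_{GM}\ge\sum_in_i\Big(2x_i+\sqrt{n_i^2+n_i-1}\Big)^2-1,\qquad x_i=\sum_{l<i}n_l.\tag{10}$$

Groups of size one give $\sum_{k=2}^d(2k-1)^2$, which already shows that $\gamma_d\to4/3$. To compare with Eq. (8) more closely, note that
$$\begin{aligned}&\sum_{k=x+1}^{x+n}(4k^2-2k)-n\Big(2x+\sqrt{n^2+n-1}\Big)^2\\&\qquad=4xn\Big(n+\tfrac12-\sqrt{n^2+n-1}\Big)+\frac{n^3+2n}3\le\frac{5x}2+\frac{n^3+2n}3.\end{aligned}$$
Take groups of size $n=\lceil d^{1/3}\rceil$, the last one possibly smaller. Then $\sum_ix_i\le d(d/n+1)/2$, and
$$(\beta_d-\gamma_d)\,C_{GM}\le\frac{5d}4\Big(\frac dn+1\Big)+\frac{d(n^2+2)}3\le5d^{5/3}.$$
Since $C_{GM}\ge d^3$, this completes the proof of Eq. (2).

*Results.—* Table I compares our guarantee with that of HAQT and with the lower bound (10). In dimension 10, where HAQT was implemented, the factor drops from 1.73 to 1.31, and no separable method can guarantee less than 1.25.

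| $d$ | $\alpha_d$ [7] | $\beta_d$ | Lower bound on $\gamma_d$ | Group sizes |
|---|---|---|---|---|
| 3 | 1.500 | 1.313 | 1.121 | 1, 2 |
| 4 | 1.400 | 1.307 | 1.157 | 2, 2 |
| 10 | 1.727 | 1.312 | 1.258 | 2, 2, 3, 3 |
| 100 | 1.970 | 1.331 | 1.327 | all 5 |
| $\infty$ | 2 | 4/3 | 4/3 | |

TABLE I. Worst-case mean infidelity in units of $\bar I^{(opt)}$. The values of $\beta_d$ are rounded up and the lower bounds are rounded down.

For qutrits, the bases (3) with a different distribution of partitions attain the lower bound (Sec. C). Therefore
$$\gamma_3=\frac{9+4\sqrt5}{16}\approx1.1215.\tag{11}$$

We can also go beyond the worst case. For a full-rank state and $s_1,\dots,s_d\ge0$, define
$$\tau_{jk}=\sqrt{\frac{\lambda_ks_j^2+\lambda_js_k^2}{\lambda_j+\lambda_k}},\qquad K(\rho)=\max_s\Big[2\sum_{j,k}\tau_{jk}-\sum_js_j^2\Big].\tag{12}$$
This is a concave maximization in the $d$ variables $s_j^2$. The choice $s_j=d$ shows that $K\ge d^3$. We claim that
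$$K(\rho)-1\le C(\rho)\le(1+2/d)\,K(\rho).\tag{13}$$

For the lower bound, Eq. (4) gives $\sum_{j,k}e_{jk}\tau_{jk}^2=\sum_js_j^2$. Moreover, $\mathrm{Tr}\,S^{-1}\ge\sum_j1/e_{jj}$. Thus, for every $s$,
$$c+1\ge\sum_{j,k}\frac1{e_{jk}}\ge\sum_{j,k}\big(2\tau_{jk}-e_{jk}\tau_{jk}^2\big)=2\sum_{j,k}\tau_{jk}-\sum_js_j^2.$$

For the upper bound, let $s$ be a maximizer in Eq. (12). All $s_j$ are positive, because $\tau_{jj}=s_j$ has infinite slope in $s_j^2$ at zero. The stationarity conditions say that
$$G^s_{jk}=\frac2{(\lambda_j+\lambda_k)\tau_{jk}}$$
satisfies $\sum_kG^s_{jk}\lambda_k=1$. This matrix has $e_{jk}=1/\tau_{jk}$, so $\sum_{j,k}\tau_{jk}=\sum_js_j^2=K$.

To realize $G^s$ by a measurement, we write it as an integral over $\omega=(t,t')\in(0,\infty)^2$:
$$G^s_{jk}=\int f_jf_k\,d\mu,\qquad f_j(\omega)=\frac{e^{-\lambda_j(t+t'/s_j^2)}}{s_j},\qquad d\mu=\frac{2\,dt\,dt'}{\pi\sqrt{tt'}}.\tag{14}$$
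By Carathéodory's theorem, $G^s$ is a finite sum $\sum_\xi y_\xi y_\xi^T$ with entrywise nonnegative vectors $y_\xi$. Such completely positive matrices play a similar role in the separability of diagonal symmetric states [18].

Choose $|\psi_{\xi j}|^2=y_{\xi j}\sum_k\lambda_ky_{\xi k}$. Then $\sum_\xi|\psi_{\xi j}|^2=1$, so the twirled vectors form a POVM, and its matrix (4) is $G^s$. Use this POVM with probability $d/(d+1)$, and otherwise measure the eigenbasis, for which $S=\mathbb 1$. The mixture has $S\ge\mathbb 1/(d+1)$. Its cost is at most $(1+1/d)K+d^2-1\le(1+2/d)K$, which proves Eq. (13).

In Sec. D we approximate $G^s$ with the bases (3) and obtain
$$C_P(\rho)\le\big[1+O(d^{-1/4})\big]\,C(\rho),\tag{15}$$
with an absolute implied constant. In high dimension, general POVMs therefore give no leading-order advantage over orthonormal bases at any full-rank state.

*Conclusions.—* For large ensembles, the best accuracy that separable measurements can guarantee for all states is $4/3-1/(3d)+O(d^{-4/3})$ times the Gill-Massar value. Two stages of projective measurements achieve it. The gain over HAQT comes from superposing many eigenvectors at once, and it requires many more measurement settings than the roughly $2d$ bases of that method. Our statements take $N\to\infty$ at fixed $d$, and we do not claim uniform convergence as a nonzero eigenvalue tends to zero. The exact value of $\gamma_d$ for $d\ge4$ remains open.

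## Supplemental Material

### A. From the cost to the mean infidelity

Put $\delta=N^{-1/4}$ and $\eta=N^{-1/8}$. A subscript on $\mathcal J$ indicates the positive matrix at which it is evaluated.

*First stage.* Measure the Gell-Mann operators on $N_0=\lceil N^{3/4}\rceil$ copies. Let $\rho_1$ be the state closest in Hilbert-Schmidt norm to the linear-inversion estimate. By Hoeffding's inequality, $\|\rho_1-\rho\|_2\le\delta$ except with probability $e^{-\Omega(N^{1/4})}$. Since $I\le1$, events of such probability contribute $o(1/N)$ to $\bar I$. We condition on an outcome that satisfies this inequality.

Let $r$ be the number of eigenvalues of $\rho_1$ above $\delta$. For large $N$ it equals the rank of $\rho$. The full-rank state $\rho_0=(1-\eta)\rho_1+\eta\mathbb 1/d$ satisfies
$$\rho\le\Big(\frac1{1-\eta}+\frac{d\delta}\eta\Big)\rho_0=[1+o(1)]\rho_0,\qquad\rho_0\le\rho+(\delta+\eta)\mathbb 1.\tag{A1}$$

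*Second stage.* Apply the measurement assigned to $\rho_0$ to the remaining copies. Let $p_\xi=\mathrm{Tr}\,\rho_0E_\xi$, and let $v_\xi$ be the traceless part of $E_\xi/p_\xi$. In the Hilbert-Schmidt inner product, the CFIM at $\rho_0$ is $\mathcal I=\sum_\xi p_\xi v_\xi v_\xi^T$. We also have
$$\sum_\xi p_\xi v_\xi=0,\qquad \mathrm{Tr}\,\rho E_\xi=p_\xi\,[1+v_\xi\cdot(\rho-\rho_0)].$$
Hence $Y_\xi=\mathcal I^{-1}v_\xi$ has mean exactly $\rho-\rho_0$ in the state $\rho$. Furthermore, $\sum_\xi p_\xi\mathcal J_{\rho_0}(Y_\xi)=\mathrm{Tr}(\mathcal J_{\rho_0}\mathcal I^{-1})\le c$.

Let $\hat\rho$ be $\rho_0$ plus the sample mean of $Y_\xi$, and put $\Delta=\hat\rho-\rho$. The first inequality in (A1) gives
$$\mathbb E\,\mathcal J_{\rho_0}(\Delta)\le[1+o(1)]\,c/N.\tag{A2}$$
Since $\mathcal J_{\rho_0}(X)\ge\|X\|_2^2$, we have $\|\mathcal I^{-1}\|\le c$, and so $\|Y_\xi\|_2\le cd/\eta$. Hoeffding's inequality then gives $\|\Delta\|_2\le\delta$ except with probability $e^{-\Omega(N^{1/4})}$.

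*Final estimate.* Let $\Gamma$ be obtained from $\hat\rho$ by keeping its $r$ largest eigenvalues. Output $\tilde\rho=\Gamma/\mathrm{Tr}\,\Gamma$, or $\rho_0$ if this does not define a state.

By first-order perturbation theory, $\Gamma-\rho$ equals $\Delta$ with its block on $\ker\rho$ deleted, up to $O(\|\Delta\|_2^2)$. Consider the map $L\mapsto(\mathbb 1+L)\rho(\mathbb 1+L)$ on Hermitian $L$ with zero block on $\ker\rho$. By the inverse function theorem, it parametrizes the rank-$r$ Hermitian matrices near $\rho$. Thus $\Gamma$ has this form, with
$$L_{jk}=\frac{\Delta_{jk}}{\lambda_j+\lambda_k}+O(\|\Delta\|_2^2)\qquad(\lambda_j+\lambda_k>0).$$
Because $\sqrt\rho\,\Gamma\sqrt\rho=[\sqrt\rho(\mathbb 1+L)\sqrt\rho]^2$, we get
$$I(\rho,\tilde\rho)=\frac{\mathrm{Tr}\,\rho L^2-(\mathrm{Tr}\,\rho L)^2}{\mathrm{Tr}\,\rho(\mathbb 1+L)^2}\le\frac14\sum_{\lambda_j+\lambda_k>0}\frac{2|\Delta_{jk}|^2}{\lambda_j+\lambda_k}+O(\|\Delta\|_2^3).$$
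The sum is at most $[1+o(1)]\mathcal J_{\rho+(\delta+\eta)\mathbb 1}(\Delta)$. The formula
$$\mathcal J_\sigma(X)=\max_{H=H^\dagger}\big(2\,\mathrm{Tr}\,XH-\mathrm{Tr}\,\sigma H^2\big)$$
shows that $\mathcal J_\sigma$ decreases with $\sigma$. By (A1), whenever $\|\Delta\|_2\le\delta$ we therefore have $4I(\rho,\tilde\rho)\le[1+o(1)]\mathcal J_{\rho_0}(\Delta)$. Equation (A2) now gives $4N\bar I(\rho)\le c+o(1)$. All error terms depend only on $d$, $c$, and a lower bound on the nonzero eigenvalues of $\rho$.

For the last statement of (A), assign to $\rho_0$ a measurement whose cost is within $1/N$ of $C(\rho_0)$, or of $C_P(\rho_0)$. If $\rho$ has full rank, then $(1-\epsilon)\rho\le\rho_0\le(1+\epsilon)\rho$ with $\epsilon=o(1)$. Replacing $\rho$ by $\rho_0$ thus changes the cost of any measurement by a factor of at most $(1+\epsilon)/(1-\epsilon)$, and the same proof applies. ∎

### B. Lower bound for separable measurements

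Refine a separable measurement so that its elements are products $\bigotimes_{i=1}^NE_{\xi,i}$. At a full-rank state $\sigma$, the score in direction $X$ is $\sum_i\mathrm{Tr}(XE_{\xi,i})/\mathrm{Tr}(\sigma E_{\xi,i})$. As in Ref. [1], the product of two different terms has mean $(\mathrm{Tr}X)^2=0$. The mean square of the $i$th term is the CFIM at $\sigma$ of the single-copy POVM with elements $E_{\xi,i}\prod_{l\ne i}\mathrm{Tr}(\sigma E_{\xi,l})$. The single-copy CFIMs at a given state form a convex set. Hence the total CFIM $\mathcal I^{(N)}_\sigma$ is $N$ times a single-copy CFIM at $\sigma$.

Fix $\epsilon>0$. Choose an open ball $V\subset U$ around $\rho$ in which
$$\sigma\ge(1-\epsilon)\rho,\qquad 4I(\sigma,\sigma')\ge(1-\epsilon)\mathcal J_\rho(\sigma-\sigma').$$
By continuity and compactness, there is a smaller ball $V'$ around $\rho$ such that $4I(\sigma,\sigma')\ge\mathcal J_\rho(\sigma-\rho)$ for $\sigma\in V'$ and all states $\sigma'\notin V$. Let $\hat\sigma$ be the estimate $\tilde\rho$ if it lies in $V$, and $\rho$ otherwise. Then $4I(\sigma,\tilde\rho)\ge(1-\epsilon)\mathcal J_\rho(\sigma-\hat\sigma)$ for all $\sigma\in V'$.

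Take a smooth prior $\pi$ with compact support in $V'$ and finite Fisher matrix $\mathcal I_\pi$. The van Trees inequality [19] states that the $\pi$-averaged mean-square error matrix of any estimator is at least $\big(\int\mathcal I_\sigma^{(N)}d\pi+\mathcal I_\pi\big)^{-1}$.

By Eq. (1), the CFIM of a fixed POVM at $\sigma\in V$ is at most $(1-\epsilon)^{-1}$ times its CFIM at $\rho$. Also, $\mathcal I_\pi$ is at most $N_1$ times the CFIM at $\rho$ of an informationally complete POVM, with $N_1$ independent of $N$. By convexity, the matrix being inverted is at most $N/(1-\epsilon)+N_1$ times a single-copy CFIM at $\rho$. Therefore
$$\sup_{\sigma\in U}4\bar I(\sigma)\ge\frac{(1-\epsilon)\,C(\rho)}{N/(1-\epsilon)+N_1}.$$
Multiplying by $N$, and letting $N\to\infty$ and then $\epsilon\to0$, proves (B). ∎

### C. Qutrits

Equation (10) with group sizes 1 and 2 gives $32\gamma_3\ge18+8\sqrt5$. For the converse, order $\lambda_1\ge\lambda_2\ge\lambda_3$ and set
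$$e_{12}=e_{13}=a=\sqrt5-2,\qquad e_{23}=b=(1-2a)/3.$$
These values are realized by the bases (3) with the following partitions:

- the single block, with probability $1/3$;
- the pair $\{j,k\}$ and a singleton, with probability $2e_{jk}-(\lambda_j+\lambda_k)/3$;
- three singletons, with the remaining probability $4/3-4a-2b$.

All these probabilities are positive, since $a\approx0.236$ and $b\approx0.176$.

Let $0,\nu_1,\nu_2$ be the eigenvalues of $\mathbb 1-(G_{jk}\lambda_k)$. This matrix has zero row sums and off-diagonal entries $-2e_{jk}\lambda_k/(\lambda_j+\lambda_k)$. Put $u=\lambda_1(\lambda_2+\lambda_3)$ and $v=\lambda_2\lambda_3$. The trace and the principal $2\times2$ minors give
$$\nu_1+\nu_2=4a+2b,\qquad\nu_1\nu_2=\frac{4a\,[(a+b)u+2bv]}{u+(1-\lambda_1)v}\ge4a(a+b).$$
The inequality uses $1-\lambda_1\le2/3$ and $a\le2b$. Consequently,
$$\mathrm{Tr}\,S^{-1}-1=\frac{2-4a-2b}{1-4a-2b+\nu_1\nu_2}\le\frac{4b}{(1-2a)(1-2a-2b)}=\frac4{3b}.$$
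Equation (5) yields $c\le4/a+10/(3b)=18+8\sqrt5$, which proves Eq. (11). ∎

### D. Orthonormal bases at a given state

Put $h=d^{1/4}$. We may assume $h\ge16$, since Eq. (8) covers bounded $d$. Take the maximizer in Eq. (12) and replace each $s_j^2$ by $s_j^2+h^6$. This increases each $\tau_{jk}$, by at most $h^3$. With $G^s$ and $f_j$ defined from the new $s$, Eq. (14) still holds, and
$$\sum_{j,k}\tau_{jk}\le(1+1/h)K,\qquad\sum_kG^s_{jk}\lambda_k\le1,\qquad\int\lambda_jf_j\,d\mu=2.\tag{D1}$$
The functions $\theta_j=hf_j$ are at most $h^{-2}$.

We draw a partition as follows. Each index $l$ independently becomes a *leader*, with a label $\omega_l$, according to the measure $\lambda_lf_l\,d\mu/h$. This has total probability $2/h$. Let $Z_i=\sum_{\text{leaders }l}\theta_i(\omega_l)$. Each other index $i$ independently joins the block of leader $l$ with probability $\theta_i(\omega_l)/\max(1,Z_i)$, and otherwise forms a singleton.

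Fix $j\ne k$ and any index $l$, possibly equal to $j$ or $k$. Condition on $l$ being a leader with label $\omega$. The contribution of the other leaders to $Z_i$ is a sum of independent terms in $[0,h^{-2}]$. By (D1) its mean is at most 1, so its variance is at most $h^{-2}$. It follows that $\mathbb E(Z_i-1)_+\le h^{-2}+h^{-1}\le2/h$.

Let $R=\{j,k\}\setminus\{l\}$. Given all leaders and labels, the probability that every index of $R$ joins $l$ is $W\prod_{i\in R}\theta_i(\omega)$, where
$$W=\prod_{i\in R}\frac{\mathbf 1[i\text{ is not a leader}]}{\max(1,Z_i)}\ge1-\sum_{i\in R}\Big(\mathbf 1[i\text{ is a leader}]+(Z_i-1)_+\Big).$$
Hence $\mathbb EW\ge1-8/h$.

Let $T_\omega$ be a random set that contains $j$ and $k$, and contains every other $i$ independently with probability $\theta_i(\omega)$. Given the leaders and labels, the indices outside $\{j,k,l\}$ join $l$ independently, with probabilities at most $\theta_i(\omega)$. The block of $l$ can thus be coupled to a subset of $T_\omega\cup\{l\}$. Its contribution to $G_{jk}$ is at least
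$$\Big(1-\frac8h\Big)\int\frac{\lambda_l\theta_l}{h^2}\prod_{i\in R}\theta_i\;\mathbb E\frac1{\lambda(T_\omega\cup\{l\})}\,d\mu=\Big(1-\frac8h\Big)\int f_jf_k\;\mathbb E\frac{\lambda_l\mathbf 1[l\in T_\omega]}{\lambda(T_\omega)}\,d\mu.$$
The last expectation sums to 1 over $l$, so $G_{jk}\ge(1-8/h)\,G^s_{jk}$.

Finally, we mix in the eigenbasis with probability $1/(d+1)$, as in the main text. Equations (5) and (D1) give
$$C_P(\rho)\le\left[\frac{(1+1/d)(1+1/h)}{1-8/h}+\frac1d\right]K(\rho).$$
Together with $d^3\le K(\rho)\le C(\rho)+1$, this proves Eq. (15). ∎

## References

[1] R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).

[2] S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke, *When does adaptivity help for quantum state learning?*, Proc. FOCS (2023).

[3] S. T. Flammia and R. O'Donnell, Quantum **8**, 1381 (2024).

[4] Z. Hou, H. Zhu, G.-Y. Xiang, C.-F. Li, and G.-C. Guo, npj Quantum Inf. **2**, 16001 (2016).

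[5] N. Li, C. Ferrie, J. A. Gross, A. Kalev, and C. M. Caves, Phys. Rev. Lett. **116**, 180402 (2016).

[6] H. Zhu and M. Hayashi, Phys. Rev. Lett. **120**, 030404 (2018).

[7] L. Pereira, D. Martínez, G. Cañas, E. S. Gómez, S. P. Walborn, G. Lima, and A. Delgado, arXiv:2009.04791.

[8] H. Zhu, *Quantum State Estimation and Symmetric Informationally Complete POMs*, Ph.D. thesis, National University of Singapore (2012).

[9] C. Vargas, L. Pereira, and A. Delgado, arXiv:2412.04555.

[10] Z. Yang, B. Xiao, and H. Zhu, arXiv:2611.17288. A factor 4/3 also appears there, for the different problem of pure-state estimation with fixed 3-designs.

[11] K. Yamagata, arXiv:2609.23020.

[12] M. Hayashi and Y. Ouyang, Quantum **7**, 1094 (2023).

[13] K. Yamagata and W. Ikeura, arXiv:2611.19814.

[14] M. Hübner, Phys. Lett. A **163**, 239 (1992).

[15] A. Roy and A. J. Scott, J. Math. Phys. **48**, 072110 (2007).

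[16] R. D. Luce, *Individual Choice Behavior* (Wiley, 1959).

[17] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. (Springer, 2011), Sec. 3.C.

[18] N. Yu, Phys. Rev. A **94**, 060101(R) (2016); J. Tura, A. Aloy, R. Quesada, M. Lewenstein, and A. Sanpera, Quantum **2**, 45 (2018).

[19] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I* (Wiley, 1968); R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).
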